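\documentclass[a4paper]{article}

\title{Rates of metastability of Xu's iteration for quadratic optimization beyond the cyclic order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\theoremstyle{plain}
\newtheorem{teor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{obs}{Remark}

\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\En}{\mathcal{E}}

\begin{document}

\maketitle

\begin{abstract}
Xu's iteration minimizes a strongly convex quadratic function over the common fixed points of finitely many nonexpansive mappings, applied cyclically with step sizes $\alpha_n$. Firmino computed a rate of metastability for it. We improve this rate and, for averaged mappings, obtain explicit rates for every order in which all the mappings recur within $L_n=O(\alpha_n^{-1/2})$ steps. For the usual step sizes this threshold is exact: whenever $\alpha_nL_n^2$ is unbounded, there are twelve firmly nonexpansive mappings and an admissible order for which the iteration diverges.
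\end{abstract}

\section{Introduction}

Let $T_0,\ldots,T_{l-1}$ be nonexpansive mappings on a real Hilbert space $H$, with a nonempty set $F$ of common fixed points. Given $u\in H$ and a strongly positive bounded self-adjoint operator $A$, the problem
\[
\mathrm{(P)}\qquad \min_{x\in F}\ \theta(x),\qquad \theta(x):=\tfrac12\langle Ax,x\rangle-\langle x,u\rangle,
\]
has a unique solution $x^*$. We study the iteration
\begin{equation}\label{iter}
x_0\in H,\qquad x_{n+1}=(I-\alpha_{n+1}A)T_{r(n+1)}x_n+\alpha_{n+1}u,
\end{equation}
where $(\alpha_n)\subset(0,1]$ and the \emph{control} $r:\N^*\to\{0,\ldots,l-1\}$ prescribes the order of the mappings. Xu treated the cyclic control $r(n)=n\bmod l$.

\begin{teor}[\cite{Xu03}]\label{xu}
Let the control be cyclic, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Suppose that $\alpha_n/\alpha_{n+l}\to1$ or $\sum|\alpha_n-\alpha_{n+l}|<\infty$, and that every cyclic permutation of the product $T_{l-1}\cdots T_0$ has fixed point set $F$. Then $x_n\to x^*$.
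\end{teor}

Firmino \cite{Fir} used proof mining to extract from this theorem a \emph{rate of metastability}, that is, a functional $\Omega$ such that, for all $k\in\N$ and $f:\N\to\N$,
\begin{equation}\label{meta}
\exists N\le\Omega(k,f)\ \forall i,j\in[N,\tilde f(N)]\ \left(\|x_i-x_j\|\le\frac1{k+1}\right),
\end{equation}
where $\tilde f(n):=\max_{m\le n}f(m)$. His rate iterates a function built from $f$ on the order of $(k+1)^4$ times. Both Xu's proof and its analysis compare $x_{n+l}$ with $x_n$, so they depend on the periodicity of the control.

We determine how far the control may be from periodic. Theorem \ref{main} gives a rate of metastability in three situations. The first includes the setting of \cite{Fir}, where the number of iterations drops to order $(k+1)^2$. The other two concern averaged mappings applied in any order, with gaps between two uses of a mapping allowed to grow like $o(\alpha_n^{-1/2})$ and $O(\alpha_n^{-1/2})$, respectively. Theorem \ref{sharp} shows that this is the exact limit. For example, if $\alpha_n=1/(n+1)$, a nondecreasing bound $L_n\ge12$ on the gaps guarantees convergence for all finite families of firmly nonexpansive mappings if and only if $L_n=O(\sqrt n)$.

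\section{Preliminaries and first results}

Intervals of indices consist of natural numbers. For a finite set $J$ of indices, $|J|$ is its cardinality and $\alpha(J):=\sum_{n\in J}\alpha_n$. An interval is \emph{complete} if $r$ takes all $l$ values on it. Monotone functions on $\N$ are nondecreasing, and $h^{(j)}$ is the $j$th iterate of $h$.

\begin{lemma}\label{averages}
Let $v_1,\ldots,v_{2^\Delta}$ be vectors of norm at most $R$ in a Hilbert space, where $\Delta\in\N^*$, $\rho>0$ and $\Delta\rho^2\ge4R^2$. Then there are two adjacent nonempty intervals of indices over which the averages of the $v_j$ are at distance at most $\rho$.
\end{lemma}
\begin{proof}
Split the indices into $2^t$ equal intervals, and let $q_t$ be the mean of the squared norms of the corresponding averages. If the lemma fails, the parallelogram law gives $q_{t+1}>q_t+\rho^2/4$ for all $t<\Delta$. Then $q_\Delta>R^2$, which is impossible.
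\end{proof}

\subsection{Quantitative hypotheses}

Fix $p\in F$, $\gamma\in(0,1]$ with $\langle Ax,x\rangle\ge\gamma\|x\|^2$ for all $x$, and $b_A\in\N^*$ with $b_A\ge\|A\|$. As in \cite{Fir}, we assume throughout that monotone functions $\sigma_1,\sigma_2:\N\to\N$ satisfy
\begin{enumerate}[leftmargin=4em]
\item[(C1q)] $\alpha_n\le1/(k+1)$ for all $k$ and all $n\ge\sigma_1(k)$;
\item[(C2q)] $\sum_{n=0}^{\sigma_2(k)}\alpha_n\ge k$ for all $k$.
\end{enumerate}
The following conditions are assumed only where stated.
\begin{enumerate}[leftmargin=4em]
\item[(Sq)] $\nu\in\N^*$ and $\|T_ix-x\|^2\le\nu(\|x-p\|^2-\|T_ix-p\|^2)$ for all $x\in H$, $i<l$.
\item[(G0q)] $\N^*$ is partitioned into finite complete intervals, called windows, and $\sigma_5$ is a monotone function such that $|W|\,\alpha(W)\le1/(k+1)$ for all $k$ and all windows $W$ with $\max W\ge\sigma_5(k)$.
\item[(G1q)] $(\alpha_n)$ is nonincreasing, $\kappa\in\N^*$, and $[n,n+\lceil\kappa/\sqrt{\alpha_n}\rceil)$ is complete for every $n\ge1$.
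\end{enumerate}
Condition (Sq) holds with $\nu=\lceil\lambda/(1-\lambda)\rceil$ for $\lambda$-averaged mappings, and so with $\nu=1$ for firmly nonexpansive ones \cite[Chapter 4]{BauCom}. It can always be arranged without changing (P), by replacing $T_i$ with $(I+T_i)/2$.

\subsection{Xu's iteration}

We keep the constants $Q:=\max\{\sigma_1(b_A-1)-1,0\}$ and $K\in\N^*$ of \cite{Fir}, where
\[
K\ge\max\left\{\|x_Q-p\|,\frac{\|u-Ap\|}{\gamma}\right\}.
\]
Thus $\alpha_n\le1/b_A$ for $n>Q$. Let $B$ be the closed ball with centre $p$ and radius $K$, and put
\[
G:=(b_A+1)K,\qquad y_n:=T_{r(n)}x_{n-1},\qquad \xi_n:=\|y_n-x_{n-1}\|,
\]
\[
\Theta(x):=\gamma^{-1}\langle A(x-A^{-1}u),x-A^{-1}u\rangle .
\]
The function $\Theta$ is convex and nonnegative, it differs from $2\theta/\gamma$ by a constant, and $\Theta(p)\le\gamma^{-2}\|u-Ap\|^2\le K^2$.

\begin{lemma}\label{basic}
For $n>Q$ we have $x_{n-1},y_n\in B$, $\|x_n-y_n\|\le G\alpha_n$ and, for all $z\in H$,
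\begin{equation}\label{descent}
\|x_n-z\|^2\le(1-\gamma\alpha_n)\|y_n-z\|^2+\gamma\alpha_n(\Theta(z)-\Theta(x_n)).
\end{equation}
If (Sq) holds, then every finite interval $J\subset(Q,\infty)$ satisfies
\begin{equation}\label{energy}
\sum_{n\in J}\xi_n^2\le\nu K^2(1+\alpha(J)).
\end{equation}
\end{lemma}
\begin{proof}
Put $v=Ay_n-u$, so that $x_n=y_n-\alpha_nv$. Strong positivity and $\alpha_n\|A\|\le1$ give
\[
\langle v,z-y_n\rangle\le\theta(z)-\theta(y_n)-\tfrac\gamma2\|z-y_n\|^2,\qquad
\tfrac{\alpha_n}2\|v\|^2\le\theta(y_n)-\theta(x_n).
\]
Inserting these in $\|x_n-z\|^2=\|y_n-z\|^2+2\alpha_n\langle v,z-y_n\rangle+\alpha_n^2\|v\|^2$ yields \eqref{descent}. In particular,
\[
\|x_n-p\|^2\le(1-\gamma\alpha_n)\|y_n-p\|^2+\gamma\alpha_nK^2 .
\]
As $T_i(B)\subseteq B$, induction shows that the iterates stay in $B$. Hence $\|v\|\le b_AK+\gamma K\le G$. Under (Sq), the last display also gives
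$\xi_n^2\le\nu(\|x_{n-1}-p\|^2-\|x_n-p\|^2+\alpha_nK^2)$, and \eqref{energy} follows by summation.
\end{proof}

We need a convex measure of how far a point is from being fixed. Define
\[
\delta_i(z):=\sup_{x\in B}\left(\|T_ix-z\|^2-\|x-z\|^2\right)\ge0 .
\]
The expression in parentheses is affine in $z$, with gradient $2(x-T_ix)$. Therefore $\delta_i$ is convex and $4K$-Lipschitz. By Lemma \ref{basic}, it also follows that, for $n>Q$, $w\in B$ and $z\in H$,
\begin{equation}\label{onestep}
\|x_n-w\|^2-\|x_{n-1}-w\|^2\le\delta_{r(n)}(z)+2\xi_n\|w-z\|+4KG\alpha_n .
\end{equation}
Since $\|T_ix-z\|-\|x-z\|\le\|T_iz-z\|$, we have
\begin{equation}\label{residual}
\delta_i(z)\le4K\|T_iz-z\|\qquad(z\in B).
\end{equation}
For $d\in\N^*$, let
\[
C_d:=\{z\in B:\delta_i(z)\le1/d\text{ for all }i<l\},\qquad m_d:=\min_{C_d}\Theta .
\]
The sets $C_d$ are closed and convex, decrease with $d$ and contain $p$. So the minima exist, and $0\le m_1\le m_2\le\cdots\le K^2$.

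\section{Connection with earlier results}\label{earlier}

Let the control be cyclic and write $\tilde T_m:=T_{r(m+l)}\cdots T_{r(m+1)}$. Besides (C1q) and (C2q), Firmino's main theorem \cite[Theorem 2]{Fir} assumes a rate for $\alpha_n/\alpha_{n+l}\to1$ and a monotone $\tau$ such that, for all $k,m\in\N$ and $x\in B$,
\begin{equation}\label{tau}
\|x-\tilde T_mx\|\le\frac1{\tau(k)+1}\quad\Longrightarrow\quad\max_{i<l}\|x-T_ix\|<\frac1{k+1}.
\end{equation}
His Theorem 4 uses a Cauchy modulus for $\sum|\alpha_n-\alpha_{n+l}|$ in place of the rate for the quotients. In both cases, \cite[Section 5.1]{Fir} computes from these data a monotone function $\phi$ (denoted there by $\tilde\phi$) with
\begin{equation}\label{asreg}
\forall k\ \forall n\ge\phi(k)\ \forall i<l\ \left(\|x_n-T_ix_n\|\le\frac1{k+1}\right).
\end{equation}
We use this fact only in Corollary \ref{cyclic}. The number of iterations in Firmino's rate is
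\begin{equation}\label{oldE}
2^83^3b_AK^2\left(\left\lceil\tfrac12b_A(K+b_p)^2\right\rceil+2b_U(K+b_p)\right)\lceil1/\gamma\rceil^2(k+1)^4,
\end{equation}
where $b_U\ge\|u\|$ and $b_p\ge\|p\|$.

Rates for related cyclic schemes were given by K\"ornlein \cite{Kor}, by Ferreira, Leu\c{s}tean and Pinto \cite{FLP}, and by Kohlenbach and Pinto \cite{KP}. The recent rate of Dumitru and Leu\c{s}tean \cite{DL}, for a generalized Halpern iteration of one mapping, also uses on the order of $(k+1)^4$ iterations. For controls with \emph{bounded} gaps, strong convergence theorems for methods of type \eqref{iter} are known; see \cite[Section 6.2]{CRZ} and the references there. Growing gaps were considered by Tseng \cite{Tseng} for plain products of firmly nonexpansive mappings, where the issue is weak convergence. We know of no earlier rate of metastability for \eqref{iter} with unbounded gaps, nor of a determination of their admissible growth.

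Several ideas below come from earlier work. The pigeonhole argument on minima over approximate fixed points goes back to Kohlenbach \cite{Koh11} and is used in \cite{FLP,Fir}. Bounding the displacement in a window by Cauchy--Schwarz is as in \cite{Tseng}. The induction on the number of distinct mappings in Section \ref{critical} is modelled on Amemiya and Ando \cite{AA}. The counterexample prescribes a trajectory and then extends the mappings, as Genel and Lindenstrauss did \cite{GL}. It also chains almost norm-preserving quarter turns along an orthonormal sequence, as in the divergent products of projections of Paszkiewicz and of Kopeck\'a and M\"uller (see \cite{KoPa}).

\section{Main results}

Given $k\in\N$ and $f:\N\to\N$, define
\begin{align*}
E&:=16K^2(k+1)^2,\\
\sigma(a)&:=\sigma_2\left(a+1+\lceil\gamma^{-1}\ln(4E)\rceil\right),\\
g(a)&:=\max\{\sigma(a),\tilde f(\sigma(a))\}.
\end{align*}

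\begin{teor}\label{main}
Assume (C1q), (C2q) and one of the following three hypotheses, and define $\Psi:\N^*\to\N$ accordingly.
\begin{enumerate}[(i)]
\item A monotone function $\phi$ satisfies \eqref{asreg}. Put
\[\Psi(d):=\max\{Q,\phi(4Kd)\}.\]
\item (Sq) and (G0q) hold. Put
\[\Psi(d):=\max\{Q,\sigma_5(2^{10}\nu EK^4d^2+16GKd)\}.\]
\item (Sq) and (G1q) hold. Put
\[\Psi(d):=\hat g^{(2^{Z^5})}\left(\max\{Q,\sigma_1(4G^2Z^8)\}\right),\]
where $\hat g(a):=\max\{g(a),\sigma_1(g(a)^8)\}$ and
\[\Lambda:=64\kappa^2\nu K^2E,\qquad M:=(64Kd\Lambda)^{2^l},\qquad Z:=M\Lambda^2.\]
\end{enumerate}
Then the iteration \eqref{iter} satisfies \eqref{meta} with
\begin{equation}\label{rate}
\Omega(k,f):=\sigma\left(\Psi\left(h^{(E)}(1)\right)\right),\qquad h(d):=d+E\,g(\Psi(d)).
\end{equation}
\end{teor}

Cases (ii) and (iii) need no modulus $\tau$, and case (ii) imposes no condition on the quotients or differences of the step sizes. Case (i) and the result quoted in Section \ref{earlier} give the following.

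\begin{cor}\label{cyclic}
Under the hypotheses of \cite[Theorem 2 or 4]{Fir}, \eqref{rate} is a rate of metastability with $\Psi(d)=\max\{Q,\tilde\phi(4Kd)\}$. Thus the number \eqref{oldE} of iterations is replaced by $16K^2(k+1)^2$.
\end{cor}

\begin{cor}\label{conv}
In each case of Theorem \ref{main}, $(x_n)$ converges strongly to $x^*$.
\end{cor}

The next theorem shows that the growth allowed by (G1q) is best possible. Call a control \emph{$(L_n)$-admissible} if $[n,n+L_n)$ is complete for all $n\ge1$.

\begin{teor}\label{sharp}
Let $(\alpha_n)$ be nonincreasing with limit $0$, and let $(n\alpha_n)$ be nondecreasing. For a nondecreasing sequence of integers $L_n\ge12$, the following are equivalent.
\begin{enumerate}[(a)]
\item $\sup_n\alpha_nL_n^2<\infty$.
\item For every problem (P) with firmly nonexpansive $T_i$, every $(L_n)$-admissible control and every $x_0$, the iteration \eqref{iter} converges strongly to $x^*$.
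\end{enumerate}
If (a) holds, Theorem \ref{main}(iii) provides a rate of metastability. If (a) fails, there is a counterexample to (b) with $H=\ell^2$, $A=I$ and $l=12$ in which, for every $x_0$, the sequence $(x_n)$ is neither Cauchy nor weakly convergent to $x^*$.
\end{teor}

The theorem covers $\alpha_n=(n+1)^{-s}$ for $0<s\le1$, as well as the example $\alpha_n=1/(\gamma(n+\lceil1/\gamma\rceil))$ of \cite{Fir}. We do not claim that the number twelve, or the size of the rate in case (iii), is optimal.

\begin{obs}
Once the order is not cyclic, \eqref{tau} cannot replace (Sq), even for bounded gaps. Take $H=\R$, $A=T_0=I$, $T_1=-I$, $u=1$ and $\alpha_n=1/(n+1)$, and repeat the order $1,1,0$. Then \eqref{tau} holds with $\tau(k)=k+1$. Over one period, $(n+1)x_n$ changes as $z\mapsto1-z\mapsto z\mapsto z+1$. Hence $x_{3n}\to1/3$ and $x_{3n+1}\to-1/3$.
\end{obs}

\section{Proofs of our main results}

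Fix $k$ and $f$. Call an index $n$ \emph{$d$-low} if $\Theta(x_n)<m_d$, and call a finite interval $J$ \emph{$d$-heavy} if
\[
\alpha(\{n\in J:n\text{ is $d$-low}\})>\frac{1+\alpha(J)}{2E}.
\]
In all three cases $\Psi$ is monotone. The proof of Theorem \ref{main} rests on the property
\begin{equation}\label{light}
\forall d\in\N^*\ \exists a\in[Q,\Psi(d)]\ \big((a,g(a)]\text{ contains no $d$-heavy interval}\big).
\end{equation}
We proceed as follows.
\begin{enumerate}[leftmargin=4em]
\item[Step 1:] Property \eqref{light} implies the rate \eqref{rate}.
\item[Step 2:] Property \eqref{light} holds in cases (i) and (ii).
\item[Step 3:] Property \eqref{light} holds in case (iii).
\item[Step 4:] Larger gaps allow divergence.
\end{enumerate}

\subsection{A general principle}

\begin{prop}\label{principle}
If a monotone $\Psi$ satisfies \eqref{light}, then \eqref{meta} holds with the bound \eqref{rate}.
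\end{prop}
\begin{proof}
As $(m_d)$ is nondecreasing in $[0,K^2]$, there is $j<E$ such that $d:=h^{(j)}(1)$ and $d':=h(d)$ satisfy $m_{d'}-m_d\le K^2/E$. Take $a$ from \eqref{light} for this $d$, and note that $d'\ge Eg(a)$. Choose $z\in C_{d'}$ with $\Theta(z)=m_{d'}$.

Put $s_n:=\|x_n-z\|^2$, and let $\chi_n$ be $1$ if $n$ is $d$-low and $0$ otherwise. For $n>a$ we have $\|y_n-z\|^2\le s_{n-1}+1/d'$, so \eqref{descent} gives
\[
s_n\le(1-\gamma\alpha_n)s_{n-1}+\frac1{d'}+\gamma\alpha_nK^2\left(\frac1E+\chi_n\right).
\]
Fix $n\in[\sigma(a),g(a)]$ and put $\pi_m:=\prod_{m<i\le n}(1-\gamma\alpha_i)$. By (C2q) and $\alpha_i\le1$, we have $\sigma(a)>a$ and $\alpha((a,n])\ge\gamma^{-1}\ln(4E)$. Hence $\pi_a\le1/(4E)$. Moreover, $\sum_{a<m\le n}\pi_m\gamma\alpha_m=1-\pi_a\le1$ and $s_a\le4K^2$. Iterating the recurrence, we get
\begin{equation}\label{unrolled}
s_n\le\frac{K^2}E+\frac1E+\frac{K^2}E+K^2\sum_{a<m\le n}\pi_m\gamma\alpha_m\chi_m .
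\end{equation}

No interval $[t,n]$ with $t>a$ is $d$-heavy, so
\[
\sum_{m=t}^n\alpha_m\left(\chi_m-\frac1{2E}\right)\le\frac1{2E}.
\]
The weights $(\pi_m)_{a<m\le n}$ are nonnegative and nondecreasing, with $\pi_n=1$. They are therefore a convex combination of the indicator functions of these intervals. It follows that the sum in \eqref{unrolled} is at most $\gamma/(2E)+1/(2E)\le1/E$.

Thus $s_n\le4K^2/E=1/(4(k+1)^2)$ for all $n\in[\sigma(a),g(a)]$. By the triangle inequality, $N:=\sigma(a)$ is as required, and $N\le\Omega(k,f)$ by monotonicity.
\end{proof}

\subsection{Gaps below the threshold}

\begin{prop}\label{small}
In cases (i) and (ii), $(\Psi(d),\infty)$ contains no $d$-heavy interval. In particular, \eqref{light} holds.
\end{prop}
\begin{proof}
In case (i), \eqref{residual} shows that $x_n\in C_d$ for all $n>\Psi(d)$, so no such $n$ is $d$-low.

In case (ii), let $J\subset(\Psi(d),\infty)$ be a finite interval, and put
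\[
\lambda:=4\nu EK^2,\qquad\omega:=(2^{10}\nu EK^4d^2+16GKd)^{-1}.
\]
Every window $W$ that meets $J$ satisfies $|W|\alpha(W)\le\omega$. Suppose that $W\subseteq J$ and $\sum_{n\in W}\xi_n^2\le\lambda\alpha(W)$. By Cauchy--Schwarz,
\[
\sum_{n\in W}(\xi_n+G\alpha_n)\le\sqrt{\lambda\omega}+G\omega\le\frac1{8Kd}.
\]
Given $n\in W$ and $i<l$, choose $m\in W$ with $r(m)=i$. Then \eqref{residual} and the Lipschitz property of $\delta_i$ give
\[
\delta_i(x_n)\le4K\xi_m+4K\|x_n-x_{m-1}\|\le1/d .
\]
So $W$ contains no $d$-low index.

By \eqref{energy}, the sum of $\alpha(W)$ over the other windows contained in $J$ is at most $(1+\alpha(J))/(4E)$. At most two further windows meet $J$, and they contribute at most $2\omega\le1/(4E)$. Hence $J$ is not $d$-heavy.
\end{proof}

\subsection{Gaps at the threshold}\label{critical}

Under (G1q), the preceding estimate only bounds the length of the path travelled in a typical window; it does not make it small. We shall instead average pieces of the orbit taken from widely separated times, and show that the averaged path almost stands still in some window.

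\begin{prop}\label{crit}
In case (iii), \eqref{light} holds.
\end{prop}
\begin{proof}
Fix $d$, and put
\[
a_0:=\max\{Q,\sigma_1(4G^2Z^8)\},\qquad U:=M\Lambda,\qquad\rho:=\frac1{6Z}.
\]
Note that $Z=U\Lambda\ge\max\{2^{20}K^2,64Kd,l\}$. We consider only indices $n>a_0$.

The \emph{level} of $n$ is the $v\in\N$ with $4^{-v-1}<\alpha_n\le4^{-v}$. By the choice of $a_0$, it satisfies $2^v>GZ^4$. Since $(\alpha_n)$ is nonincreasing, the indices of a given level form an interval. A \emph{cell} of level $v$ is an interval of $2\kappa2^v$ indices of that level. By (G1q), every cell is complete. The \emph{energy} of a cell $W$ is
\[
\En(W):=1+|W|\sum_{n\in W}\xi_n^2\ \ge\ \sum_{n\in W}\xi_n .
\]
A cell is \emph{low} if it contains a $d$-low index. A \emph{block} is a union of $U$ consecutive cells of one level. It is \emph{marked} if its $U$ cells have total energy at most $Z$, and at least $M$ of them are low and have energy at most $\Lambda$. A marked block $P$ of level $v$ satisfies
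\begin{equation}\label{block}
|P|\le Z2^v,\qquad G\alpha(P)\le\rho,\qquad\sum_{n\in P}\xi_n\le Z,\qquad\max_{n\in P}\xi_n^2\le Z2^{-v}\le\frac{\rho^2}4 .
\end{equation}

\medskip
\noindent\textbf{Claim 1:} Every $d$-heavy interval $J\subset(a_0,\infty)$ contains a marked block.\\
\textbf{Proof of claim:}
Cut each level of $J$ into blocks, leaving over fewer indices than make up a block. The sum of $\alpha_n$ over all leftover indices is at most
\[
\sum_{2^v>GZ^4}2\kappa U2^{-v}\le\frac{4\kappa U}{Z^4}\le\frac1{4E}.
\]
Give each cell $W$ of these blocks the weight $\omega_W:=2\kappa2^{-v}$, where $v$ is its level. Then $\alpha(W)\le\omega_W\le4\alpha(W)$ and $\omega_W|W|=4\kappa^2$. With $X:=1+\alpha(J)$, heaviness and \eqref{energy} give
\[
\sum_{W\text{ low}}\omega_W>\frac X{4E},\qquad
\sum_W\omega_W\En(W)\le4X+4\kappa^2\nu K^2X\le\frac{\Lambda X}{8E}.
\]
The weight is constant within a block. So some block, of total energy $\En_0$ say, has more than $2\En_0/\Lambda$ low cells. This forces $\En_0\le U\Lambda=Z$. At most $\En_0/\Lambda$ of its cells have energy above $\Lambda$. That leaves more than $\En_0/\Lambda\ge U/\Lambda=M$ low cells of energy at most $\Lambda$.\hfill$\blacksquare$

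\medskip
\noindent\textbf{Claim 2:} There is no sequence of $2^{Z^5}$ marked blocks whose levels satisfy $v_{j+1}\ge4v_j$.\\
\textbf{Proof of claim:}
Suppose there is one. In each block, select $M$ low cells of energy at most $\Lambda$, and a $d$-low index in each of them.

\emph{Aligning the blocks.} Put $S:=18Z^2$. In each block $P$, choose cut points
\[
\min P-1=n_0\le n_1\le\cdots\le n_S=\max P
\]
such that the sum of the $\xi_n$ over each \emph{piece} $(n_s,n_{s+1}]$ is at most $\rho$, each selected cell is a union of pieces, and each selected index is a cut point. This is possible: by \eqref{block}, cutting greedily gives at most $2Z/\rho+1=12Z^2+1$ pieces, the selections need at most $3M$ further cuts, and we pad with empty pieces.

Let $R_s$ be the set of values of $r$ on piece $s$. The \emph{type} of $P$ consists of $(R_s)_{s<S}$ and three subsets of $[0,S]$, which record the positions of the left ends, the selected indices and the right ends of the selected cells. There are at most $2^{(l+4)S}$ types. With $\Delta:=8SK^2/\rho^2$, we have
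\[
(l+4)S+\Delta=18Z^2(l+4+288K^2Z^2)\le Z^5 .
\]
Hence $2^\Delta$ of the blocks have the same type.

Apply Lemma \ref{averages} to their vectors $(x_{n_s}-p)_{s\le S}\in H^{S+1}$, listed by increasing level. These have squared norm at most $2SK^2$. We obtain two nonempty families of blocks, $\mathcal P$ and a later one $\mathcal P'$, such that for every $s$ the averages of $x_{n_s}$ over $\mathcal P$ and over $\mathcal P'$ are at distance at most $\rho$. Write $\avg$ for the average over $\mathcal P$, and put
\[
Y(s):=\avg x_{n_s}\in B,\qquad V(s):=\avg\|x_{n_s}-Y(s)\|^2\in[0,K^2].
\]

\emph{Approximate fixed points from the later blocks.} Let $v$ be the highest level in $\mathcal P$, and put $\eta:=4KZ4^{-v}$. The blocks of $\mathcal P'$ have level at least $4v$, so $\xi_n\le Z4^{-v}$ on them, by \eqref{block}. Given $t<S$ and $i\in R_t$, choose in piece $t$ of each block of $\mathcal P'$ an index $n$ with $r(n)=i$. Let $z_{t,i}$ be the average of the corresponding points $x_{n-1}$. Each of these points is within $2\rho$ of the point $x_{n_t}$ of its block. Using also \eqref{residual} and the convexity of $\delta_i$, we get
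\begin{equation}\label{zti}
\|z_{t,i}-Y(t)\|\le3\rho,\qquad\delta_i(z_{t,i})\le\eta .
\end{equation}
From \eqref{block} and $2^v>Z^4$ we also have
\begin{equation}\label{errors}
\eta\le4K\rho,\qquad|P|\eta+4KG\alpha(P)\le4KZ^{-2}+4K\rho\le1\quad(P\in\mathcal P).
\end{equation}

\emph{Motion of the averaged path.} For $s<S$, define
\begin{align*}
\ell_s&:=\avg\sum_{n_s<n\le n_{s+1}}\xi_n,\\
c_s&:=V(s)-V(s+1)+6\rho\ell_s+\avg\sum_{n_s<n\le n_{s+1}}(\eta+4KG\alpha_n).
\end{align*}
Let $s\le s'$ and $D\ge0$. Suppose that each $i\in R_s\cup\cdots\cup R_{s'-1}$ belongs to some $R_t$ with $\|Y(t)-Y(s)\|\le D$. Apply \eqref{onestep} with $w=Y(s)$ and the corresponding points $z=z_{t,i}$, which are within $D+3\rho$ of $w$. Sum over $n_s<n\le n_{s'}$ and average over $\mathcal P$. Since
\[
\avg\|x_{n_{s'}}-Y(s)\|^2=V(s')+\|Y(s')-Y(s)\|^2,
\]
the result is
\begin{equation}\label{motion}
\|Y(s')-Y(s)\|^2\le\sum_{s\le t<s'}(c_t+2D\ell_t).
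\end{equation}
For $s'=s+1$ we may take $D=0$, so every $c_s$ is nonnegative. By \eqref{block} and \eqref{errors},
\[
\sum_{s<S}c_s\le K^2+6\rho Z+1\le3K^2 .
\]
Consequently one of the $M$ selected cells, say $(n_s,n_{s''}]$, satisfies
\[
\sum_{s\le t<s''}c_t\le\frac{3K^2}M,\qquad\sum_{s\le t<s''}\ell_t\le\Lambda .
\]

\emph{Induction on the number of mappings.} For $0\le j\le l$, let $D_j$ be the maximum of $\|Y(s')-Y(s)\|$ over those $s'\in[s,s'']$ for which $|R_s\cup\cdots\cup R_{s'-1}|\le j$. Then $D_0=0$, because pieces with $R_t=\emptyset$ are empty.

Let $j\ge1$, and let $s'$ be as in the definition of $D_j$. If $i$ is in the union and $t\ge s$ is least with $i\in R_t$, then $|R_s\cup\cdots\cup R_{t-1}|\le j-1$. So \eqref{motion} applies with $D=D_{j-1}$, and
\[
D_j^2\le\frac{3K^2}M+2\Lambda D_{j-1}.
\]
Put $C:=64Kd\Lambda$. Since $M=C^{2^l}$ and $3K^2\le8\Lambda^2$, induction gives $D_j\le4\Lambda C^{-2^{l-j}}$. In particular, $D_l\le1/(16Kd)$.

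Let $n_{s^\circ}$ be the selected index of this cell. As cells are complete, each $i<l$ lies in some $R_t$ with $s\le t<s''$. By \eqref{zti} and \eqref{errors},
\[
\delta_i(Y(s^\circ))\le\eta+4K(2D_l+3\rho)\le\frac1{2d}+16K\rho\le\frac1d .
\]
Thus $Y(s^\circ)\in C_d$. But $Y(s^\circ)$ is an average of points at which the convex function $\Theta$ is smaller than $m_d$. This contradicts the definition of $m_d$.\hfill$\blacksquare$

\medskip
Now put $a_j:=\hat g^{(j)}(a_0)\in[Q,\Psi(d)]$ for $j<2^{Z^5}$. Suppose that each $(a_j,g(a_j)]$ contains a $d$-heavy interval. By Claim 1, it then contains a marked block, of level $v_j$ say. Counting indices gives $2^{v_j}\le g(a_j)$. Since $a_{j+1}\ge\sigma_1(g(a_j)^8)$,
\[
4^{-v_{j+1}-1}<g(a_j)^{-8}\le4^{-4v_j}.
\]
So $v_{j+1}\ge4v_j$, contradicting Claim 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} and Corollary \ref{conv}]
The theorem follows from Propositions \ref{principle}, \ref{small} and \ref{crit}. A metastable sequence is Cauchy, so $(x_n)$ has a limit $x$. In case (i), \eqref{asreg} gives $x\in F$. In the other cases, $x\in F$ because $x_n-T_{r(n)}x_{n-1}\to0$ and $r$ takes each value infinitely often. For $z\in F$ and $n>Q$, \eqref{descent} gives
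\[
\gamma\alpha_n(\Theta(x_n)-\Theta(z))\le\|x_{n-1}-z\|^2-\|x_n-z\|^2 .
\]
As $\sum\alpha_n=\infty$, it follows that $\Theta(x)\le\Theta(z)$. Hence $x=x^*$.
\end{proof}

\subsection{Gaps above the threshold}

We now prove Theorem \ref{sharp}. The idea is to build closed curves on a sphere which the mappings follow with an error per step much smaller than $\alpha_n$. Auxiliary notation in this subsection is independent of that used above.

Consider a polygonal path $w_0,w_1,\ldots$ with coloured edges. Call it \emph{positive} if $\langle w_{n+1}-w_n,w\rangle\ge0$ whenever $w$ lies on an edge of the same colour as $[w_n,w_{n+1}]$, that edge included. It suffices to check this when $w$ is an endpoint. Norms are nondecreasing along a positive path.

\begin{lemma}\label{turn}
Let $e,e'$ be orthonormal and $\varepsilon>0$. In the orthogonal sum of $\spn\{e,e'\}$ and a finite-dimensional space, there is a finite positive path with four colours from $e$ to $\lambda e'$, where $1\le\lambda\le1+\varepsilon$, on which $\langle\cdot,e\rangle\ge0$.
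\end{lemma}
\begin{proof}
Put $\varphi:=\pi/(2m)$ and $\varrho:=\cos^{-2}\varphi$, with $m\ge2$ so large that $\lambda:=\varrho^{2m+1}\le1+\varepsilon$. For $0\le j\le m$, let
\[
c_j:=\cos(j\varphi)e+\sin(j\varphi)e',\qquad v_j:=\varrho^{2j}c_j,\qquad v_j':=\varrho v_j .
\]
For $j<m$, put $\Delta_j:=v_{j+1}-v_j'=\varrho^{2j+1}(\varrho c_{j+1}-c_j)$. Then $\langle\Delta_j,c_i\rangle>0$ for $j\le i\le m$. So there are $c,C>0$ such that, for $y\in[v_{j'}',v_{j'+1}]$,
\[
\langle\Delta_j,y\rangle\ge c\quad\text{if }j'\ge j,\qquad\langle\Delta_j,y\rangle\ge-C\quad\text{if }j'<j .
\]

Define $b:\mathbb Z/3\mathbb Z\to\R$ by $b(0)=0$ and $b(\pm1)=\pm1$. Choose vectors $z_{j,i}$, for $j<m$ and $i\in\mathbb Z/3\mathbb Z$, orthogonal to $e$ and $e'$, orthonormal for each fixed $j$, and with
\[
\langle z_{j,i},z_{j',i'}\rangle=\frac{b(i-i')}{3m}\qquad(j'<j).
\]
They exist because the prescribed symmetric Gram matrix has unit diagonal and is strictly diagonally dominant.

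Let $N_0<\cdots<N_{m-1}$ be multiples of $3$, and put $\eta_j:=N_j^{-2/3}$. Stage $j$ of the path has the vertices
\[
v_j'+\frac s{N_j}\Delta_j+\eta_jz_{j,s}\qquad(0\le s\le N_j),
\]
and its edge from $s$ to $s+1$ has colour $s\bmod3$. We complete the path with edges of colour $3$ from $v_j+\eta_{j-1}z_{j-1,0}$ to $v_j'+\eta_jz_{j,0}$, for $0\le j\le m$, where the terms involving $z_{-1,0}$ and $z_{m,0}$ are omitted.

An edge of colour $i<3$ in stage $j$ has direction $\Delta_j/N_j+\eta_j(z_{j,i+1}-z_{j,i})$. An endpoint of an edge of that colour in stage $j'$ has the form $y+\eta_{j'}z_{j',i'}$, with $y\in[v_{j'}',v_{j'+1}]$ and $i'\in\{i,i+1\}$. Since $b(1)-b(0)=b(0)-b(-1)=1$, their inner product is at least
\[
\frac c{N_j}-\frac2{N_j^{4/3}}\quad\text{if }j'\ge j,\qquad
-\frac C{N_j}+\frac{\eta_{j-1}}{3mN_j^{2/3}}\quad\text{if }j'<j .
\]
Both bounds are positive if the $N_j$ are chosen successively large enough.

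An edge of colour $3$ has direction $(\varrho-1)v_j+\eta_jz_{j,0}-\eta_{j-1}z_{j-1,0}$. The $z_{j,0}$ are orthonormal, and all $\langle c_j,c_{j'}\rangle$ are nonnegative. So the inner product with an endpoint of colour $3$ contains a negative term only for the endpoints $v_{j-1}'+\eta_{j-1}z_{j-1,0}$ and $v_j+\eta_{j-1}z_{j-1,0}$. For these it is at least $(\varrho-1)\cos\varphi-\eta_0^2$, which is positive for large $N_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Since $\alpha_n\ge\alpha_1/n$ for $n\ge1$, rates as in (C1q) and (C2q) exist. If (a) holds, every admissible control satisfies (G1q) for any integer $\kappa\ge\sup_nL_n\sqrt{\alpha_n}$. Then Theorem \ref{main}(iii) and Corollary \ref{conv} apply with $\nu=1$. Assume from now on that (a) fails.

\medskip
\emph{An infinite path.} Let $(e_t)$ be an orthonormal sequence. Rescaling the paths of Lemma \ref{turn}, join $\lambda_te_t$ to $\lambda_{t+1}e_{t+1}$ for each $t\ge0$, where $\lambda_0=1$ and $\sup_t\lambda_t<2$. Take the auxiliary spaces orthogonal to each other and to all the $e_t$. Use the colours $0,\ldots,3$ for even $t$ and $4,\ldots,7$ for odd $t$. Put in front an edge of colour $8$ from $w_0:=0$ to $w_1:=e_0$.

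Different parts that share colours lie in orthogonal subspaces, so the resulting path $(w_n)$ is positive. It lies in the open ball of radius $2$, and $\langle\cdot,e_0\rangle\ge0$ on it. Define $P_t$ by $w_{P_t}=\lambda_te_t$.

\medskip
\emph{Closed curves.} For $t\ge2$ and $n<P_t$, take new orthonormal vectors $g_{t,n}$, orthogonal to everything chosen so far. The closed span $H$ of all our vectors is isometric to $\ell^2$. Put $\zeta(w):=\sqrt{4-\|w\|^2}$. \emph{Loop $t$} is the closed curve on the sphere of radius $2$ formed by the following $2P_t$ oriented circular arcs.
\begin{enumerate}[(A)]
\item For $n<P_t$, the arc traced by $w+\zeta(w)g_{t,n}$ as $w$ moves from $w_n$ to $w_{n+1}$. It has the colour of that edge.
\item For $0<n<P_t$, the quarter circle with centre $w_n$ from $w_n+\zeta(w_n)g_{t,n-1}$ to $w_n+\zeta(w_n)g_{t,n}$. It has colour $9$ or $10$, according to the parity of $n$.
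\item The quarter circle with centre $0$ from $\lambda_te_t+\zeta(\lambda_te_t)g_{t,P_t-1}$ to $2g_{t,0}$. It has colour $11$.
\end{enumerate}
Each arc has radius at most $2$ and angle at most $\pi$. Each loop uses all twelve colours.

As $\alpha_nL_n^2$ is unbounded and $\alpha_nn^2\to\infty$, we can choose indices $n_t$ with $n_{t+1}\ge3n_t$ and
\[
\frac{8tP_t+12}{\sqrt{\beta_t}}\le\min\{L_{n_t},n_t/2\},\qquad\text{where }\beta_t:=\alpha_{n_t}.
\]
Put $q_t:=\lceil t/\sqrt{\beta_t}\rceil$. Traverse each arc of loop $t$ at constant speed, spending time $2P_tq_t$ on the arc (B) with centre $w_1=e_0$ and time $q_t$ on every other arc. This gives a periodic curve $Y_t$, with $Y_t(0)=2g_{t,0}$, whose period $\Pi_t\le4P_tq_t$ satisfies
\begin{equation}\label{period}
\Pi_t+12\le\min\{L_{n_t},n_t/2\}.
\end{equation}
We have $\langle Y_t,e_0\rangle\ge0$ everywhere, and $\langle Y_t,e_0\rangle=1$ at no fewer than half of the integer times in a period.

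\medskip
\noindent\textbf{Claim 1:} There are firmly nonexpansive $T_0,\ldots,T_{11}:H\to H$ with $F=\{0\}$ such that, whenever $s$ is an integer and $Y_t$ runs along an arc of colour $i$ during $[s-1,s]$,
\begin{equation}\label{pseudo}
\|T_iY_t(s-1)-Y_t(s)\|\le10\beta_t/t^2 .
\end{equation}
\textbf{Proof of claim:}
Let $\Gamma_i$ consist of $(0,0)$ and all pairs $(y,-v)$, where $y$ is a point of an arc of colour $i$ in any loop and $v$ is the velocity of that arc at $y$. We check that $\Gamma_i$ is a monotone set.

Since the arcs lie on a sphere centred at $0$, we have $\langle y,v\rangle=0$. This settles the comparison with $(0,0)$. For two pairs $(y,-v)$ and $(y',-v')$ from the same arc, $\langle y-y',v'-v\rangle=0$, because the motion is a uniform rotation. For pairs from different arcs,
\[
\langle y-y',v'-v\rangle=\langle v,y'\rangle+\langle v',y\rangle,
\]
so by symmetry it suffices to show that $\langle v,y'\rangle\ge0$.

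For arcs of type (A), $v=c(w_{n+1}-w_n)+c'g_{t,n}$ with $c\ge0$. The other arc is orthogonal to $g_{t,n}$, so positivity of the path gives the inequality. For type (B), $v\in\spn\{g_{t,n-1},g_{t,n}\}$, and this plane is orthogonal to every other arc of the same colour. The arcs of type (C) lie in mutually orthogonal planes through $0$.

For $i<11$, extend $\Gamma_i$ by Zorn's lemma to the graph of a maximally monotone operator $M_i$. Define a bounded linear operator $M_{11}$ as follows. On the plane of each arc (C), it is the nonzero skew operator that sends $y$ to $-v$. On the orthogonal complement of all these planes, it is the identity. Then $M_{11}$ is maximally monotone and injective, and its graph contains $\Gamma_{11}$.

By Minty's theorem, the resolvent of a maximally monotone operator is everywhere defined and firmly nonexpansive \cite[Chapters 21 and 23]{BauCom}. Put $T_i:=(I+M_i)^{-1}$. All $T_i$ fix $0$, and $\Fix(T_{11})=\{0\}$. By construction $T_i(Y_t(s)-Y_t'(s))=Y_t(s)$, where $Y_t'$ is the left derivative. Along each arc $\|Y_t''\|\le2\pi^2/q_t^2$, so Taylor's formula gives
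\[
\|T_iY_t(s-1)-Y_t(s)\|\le\|Y_t(s-1)-Y_t(s)+Y_t'(s)\|\le\pi^2/q_t^2 .
\]
This implies \eqref{pseudo}.\hfill$\blacksquare$

\medskip
\emph{The control.} Let $J_t\subset[n_t,2n_t]$ be the longest interval that starts at $n_t+12$ and whose cardinality is a multiple of $\Pi_t$. By \eqref{period}, $|J_t|\ge n_t/2$. Write $\bar y_n:=Y_t(n-n_t-11)$ for $n_t+11\le n\le\max J_t$. For $n\in J_t$, let $r(n)$ be the colour of the arc along which $Y_t$ moves from $\bar y_{n-1}$ to $\bar y_n$. For all other $n$, put $r(n):=n\bmod12$.

This control is admissible. If $n\in[n_t,\max J_t]$, then $L_n\ge\Pi_t+12$. So $[n,n+L_n)$ contains either $\Pi_t$ consecutive indices of $J_t$ or the twelve indices that follow $J_t$, and in both cases it is complete. For any other $n$, the control is cyclic on $[n,n+12)$.

Finally, take $A=I$, $\gamma=1$, $u=e_0$ and any $x_0$. Then $x^*=0$.

\medskip
\noindent\textbf{Claim 2:} $(x_n)$ does not converge strongly to $0$.\\
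\textbf{Proof of claim:}
Suppose that $x_n\to0$, so that $y_n\to0$ as well. The estimates below are uniform in $n\in J_t$ as $t\to\infty$. The monotonicity assumptions on the step sizes give $\beta_t/2\le\alpha_n\le\beta_t$ on $J_t$. By \eqref{pseudo} and nonexpansivity,
\[
\|y_n-\bar y_n\|^2\le\|x_{n-1}-\bar y_{n-1}\|^2+o(\beta_t).
\]
Since $x_n=y_n+\alpha_n(e_0-y_n)$ and $y_n\to0$, it follows that
\[
\|x_n-\bar y_n\|^2\le\|x_{n-1}-\bar y_{n-1}\|^2-2\alpha_n\langle e_0,\bar y_n\rangle+o(\beta_t).
\]
Sum over $n\in J_t$. The squared distances at both ends are $4+o(1)$, so
\[
\tfrac12\beta_t|J_t|\le\sum_{n\in J_t}2\alpha_n\langle e_0,\bar y_n\rangle\le o(1)+o(\beta_t|J_t|).
\]
This is impossible, because $\beta_t|J_t|\ge n_t\alpha_{n_t}/2\ge\alpha_1/2$.\hfill$\blacksquare$

\medskip
If $(x_n)$ were Cauchy, its limit would lie in $F=\{0\}$, as in the proof of Corollary \ref{conv}. This is excluded by Claim 2. Moreover, \eqref{descent} with $z=0$ gives
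\[
\|x_n\|^2\le(1-\alpha_n)\|x_{n-1}\|^2+2\alpha_n\langle e_0,x_n\rangle .
\]
As $\sum\alpha_n=\infty$, this yields $\limsup_n\|x_n\|^2\le2\limsup_n\langle e_0,x_n\rangle$. Weak convergence to $0$ would thus be strong, and it too is excluded by Claim 2.
\end{proof}

\end{document}
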